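# The Worst-Case Complexity of the Modified Liu-Storey Method with Exact Line Search on Ill-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Wei bound the Liu-Storey direction by placing a safeguard $\gamma\|d_k\|\|y_k\|$ in its denominator. We study the cost of this safeguard when the direction is used with exact line search, without projection, on symmetric positive definite linear equations with condition number $\kappa$. For $0<\gamma\le1$ and $\kappa\ge C\gamma^{-2}$, we construct equations on which reducing the error by a factor $\epsilon\le1/2$ takes $\Omega(\gamma\kappa\log(1/\epsilon))$ iterations. We also prove the upper bound $O((\gamma\kappa+\gamma^{-4})\log(1/\epsilon))$. The constants are absolute and the dimension is unrestricted. Hence the worst case has exact order $\gamma\kappa\log(1/\epsilon)$ when $\kappa\ge C\gamma^{-5}$.

**Mathematics Subject Classification:** 65K05, 65F10, 90C25

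**Keywords:** conjugate gradient method; safeguard; lower bound; periodic Jacobi matrix

## 1 Introduction

Consider the monotone equation
$$g(x)=A(x-x^*)=0,\tag{1}$$
where $A$ is symmetric positive definite. The first test problem of Hu and Wei [9] has this form. With $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, they replace the Liu-Storey (LS) direction [10] by
$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)d_k-(d_k^Tg_{k+1})y_k}{\max\{\gamma\|d_k\|\|y_k\|,\ d_k^Ty_k,\ -d_k^Tg_k\}}.\tag{2}$$
The first entry of the maximum, which also appears in [14], gives the bound $\|d_k\|\le(1+2/\gamma)\|g_k\|$ used in their convergence proof.

Hu and Wei remark that exact line search gives back the LS method. Their hyperplane projection does not move the iterate after an exact search, so the remark concerns the iteration $x_{k+1}=x_k+\alpha_kd_k$. It holds only while the safeguard is inactive. On (1), the LS method is the conjugate gradient (CG) method [8], which needs $O(\sqrt\kappa\log(1/\epsilon))$ steps. We ask how much of this speed survives the safeguard.

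Let $e_k=g_k^TA^{-1}g_k$. Let $N(\gamma,\kappa,\epsilon)$ be the largest number of steps needed to reach $e_k\le\epsilon e_0$, over all dimensions, starting points and matrices with condition number at most $\kappa$. For $0<\gamma\le1$, $0<\epsilon\le1/2$ and $\kappa\ge C\gamma^{-2}$, we prove
$$c\,\gamma\kappa\log\frac1\epsilon\ \le\ N(\gamma,\kappa,\epsilon)\ \le\ C(\gamma\kappa+\gamma^{-4})\log\frac1\epsilon .\tag{3}$$
Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute. For $\kappa\ge C\gamma^{-5}$, the worst case thus has the order of the Chebyshev bound for CG restarted every $1/\gamma$ steps.

We know of no published bound with this dependence on $\gamma$. The estimate of de Klerk, Glineur and Taylor [4] for directions satisfying an angle condition gives $O(\gamma^{-2}\kappa\log(1/\epsilon))$. Das Gupta et al. [3] study the worst case of unmodified nonlinear CG methods on smooth strongly convex functions. Crowder and Wolfe [2] and Powell [12] showed that a wrong initial direction can destroy finite termination. Restarted CG is studied in [1, 5].

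Our lower bound prescribes the behavior of the method first and finds the matrix afterwards, as is done for CG and GMRES in [7, 8]. For CG, any positive coefficients can be realized. The safeguard destroys orthogonality, and our main task is to prove that the required spectral measure is still positive.

Section 2 states the algorithm and proves the upper bound. Section 3 constructs the examples that give the lower bound. Section 4 concludes.

## 2 Algorithm

Exact line search gives $g_{k+1}^Td_k=0$ and $d_k^Ty_k=-d_k^Tg_k=\|g_k\|^2$. So (2) leads to the following method.

**Algorithm 2.1.**

Step 0: Choose $x_0$. Set $d_0=-g_0$ and $k=0$.

Step 1: Stop if $g_k=0$. Otherwise set $\alpha_k=\|g_k\|^2/d_k^TAd_k$ and $x_{k+1}=x_k+\alpha_kd_k$.

Step 2: Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, where
$$\beta_k=\frac{g_{k+1}^Ty_k}{\max\{\gamma\|d_k\|\|y_k\|,\ \|g_k\|^2\}}.\tag{4}$$

Step 3: Increase $k$ by one and return to Step 1.

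Translation and scaling do not affect the method, so in this section we use the following normalization.

**Assumption A.** We have $0<\gamma\le1$ and $x^*=0$, and the spectrum of $A$ lies in $[1/\kappa,1]$.

We use the notation
$$G_k=\|g_k\|^2,\quad P_k=\frac{\|d_k\|^2}{G_k^2},\quad \theta_k=\frac{\beta_kG_k}{G_{k+1}},\quad h_k=\frac{g_{k+1}^Ty_k}{G_{k+1}},\quad \Delta_k=e_k-e_{k+1}.$$

**Lemma 2.1.** *Let $A$ be any positive definite self-adjoint operator. Suppose that nonzero vectors satisfy*
$$d_0=-g_0,\qquad g_{k+1}=g_k+\alpha_kAd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k\tag{5}$$
*and $g_{k+1}^Td_k=0$, with $\alpha_k>0$ and arbitrary $\beta_k$. Then $\Delta_k=y_k^TA^{-1}y_k=\alpha_kG_k$, and*
$$P_0=1/G_0,\qquad P_{k+1}=\theta_k^2P_k+1/G_{k+1},\tag{6}$$
$$h_0=1,\qquad h_k-1=\frac{\alpha_k\beta_{k-1}G_k}{\alpha_{k-1}G_{k+1}}(h_{k-1}-\theta_{k-1}).\tag{7}$$
*Moreover, (4) is equivalent to*
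$$\theta_k=h_k/\max\{1,\ \gamma\sqrt{P_k}\,\|y_k\|\}.\tag{8}$$

*Proof.* We have $d_k^Ty_k=G_k$ and $g_{k+1}^TA^{-1}y_k=0$, which gives the formula for $\Delta_k$. Equation (6) is Pythagoras' theorem. For (7), note that $g_1^Tg_0=0$ and
$$g_{k+1}^Tg_k=\beta_{k-1}y_k^Td_{k-1}=\frac{\alpha_k\beta_{k-1}}{\alpha_{k-1}}d_k^Ty_{k-1},\qquad d_k^Ty_{k-1}=(\theta_{k-1}-h_{k-1})G_k .$$
Finally, (8) restates (4). □

**Lemma 2.2.** *Under Assumption A, as long as $g_{k+1}\ne0$, Algorithm 2.1 satisfies $\beta_k>0$, $\alpha_k\ge1$, $G_k\le\Delta_k$, and*
$$\sigma_k:=\frac{G_k}{\|d_k\|^2}\ge\frac{\gamma^2}2,\qquad \theta_k^2P_k\ge\min\Big\{P_k,\frac1{\gamma^2\Delta_k}\Big\}.\tag{9}$$

*Proof.* Induction with (7) and (8) gives $h_k\ge1$ and $0<\theta_k\le h_k$. Thus $g_{k+1}^Tg_k\le0$, and $G_k\le\|y_k\|^2\le\Delta_k=\alpha_kG_k$. The second inequality in (9) now follows from (8). The first follows from $\beta_{k-1}\|d_{k-1}\|\le\|g_k\|/\gamma$. □

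Put $\hat d_k=d_k/\|d_k\|$ and $a_k=\sqrt{1-\sigma_k}$. Define
$$V_k=-x_{k+1}^T\hat d_k,\qquad E_k=e_{k+1}\,\hat d_k^TA^{-1}\hat d_k-V_k^2,\qquad \Psi_k=\|x_{k+1}\|^2+E_k .$$
Here $E_k\ge0$ is the Gram determinant of $g_{k+1}$ and $\hat d_k$ in the inner product given by $A^{-1}$. Determinants of this type occur in the first integrals of geodesic flow on an ellipsoid [11].

**Lemma 2.3.** *For $k\ge1$,*
$$V_k=a_kV_{k-1}+\frac{e_k-\Delta_k/\sigma_k}{\|d_k\|},\qquad \Psi_{k-1}-\Psi_k\ge\sigma_kE_{k-1}.\tag{10}$$

*Proof.* We have $\hat d_k=a_k\hat d_{k-1}-g_k/\|d_k\|$. Hence $U_k:=-x_k^T\hat d_k$ equals $a_kV_{k-1}+e_k/\|d_k\|$. Since $U_k-V_k=\alpha_k\|d_k\|=\Delta_k/(\sigma_k\|d_k\|)$, the first formula follows.

The Gram determinant of $g_k$ and $\hat d_k$ is $e_k\hat d_k^TA^{-1}\hat d_k-U_k^2=a_k^2E_{k-1}$. Therefore
$$E_k\le a_k^2E_{k-1}+U_k^2-V_k^2=a_k^2E_{k-1}+\|x_k\|^2-\|x_{k+1}\|^2.\qquad\square$$

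**Theorem 2.4.** *For $0<\gamma\le1$, $\kappa\ge1$ and $0<\epsilon\le1/2$,*
$$N(\gamma,\kappa,\epsilon)\le C(\gamma\kappa+\gamma^{-4})\log(1/\epsilon).$$

*Proof.* It suffices to bound the time needed to halve the error from any index $i$. Scale so that $e_i=1$, and consider the steps $k>i$ with $e_{k+1}>1/2$. From index $i$ on, we have $\sum\Delta_k\le1$, $|V_k|\le\sqrt\kappa$, $\Psi_k\le2\kappa$ and $P_k\ge1/G_k\ge1$.

Discard the $O(\gamma^{-2})$ steps with $\Delta_k>\gamma^2/8$. The others form $O(\gamma^{-2})$ runs of consecutive steps. Within a run, (9) and (10) give
$$V_k-a_kV_{k-1}\ge\frac1{4\|d_k\|}\ge\frac{\gamma}{6\sqrt{\Delta_k}}\ge\frac\gamma6.\tag{11}$$

*Trimming the runs.* By (11), the steps with $V_k<0$ form an initial segment of each run. On that segment, $\sum\Delta_k^{-1/2}\le6\sqrt\kappa/\gamma$. By Hölder's inequality, the total number of these steps is at most
$$\Big(\sum\Delta_k^{-1/2}\Big)^{2/3}\Big(\sum\Delta_k\Big)^{1/3}=O(\kappa^{1/3}\gamma^{-2})=O(\gamma\kappa+\gamma^{-4}).$$
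Discard them and the next two steps of each run. Each remaining step has $V_{k-1},V_k\ge\gamma/6$.

Also discard runs of original length less than $n_0=\lceil2\gamma^{-2}\rceil$. In any other run, (10) shows that one of the last $n_0$ steps, say $k'$, has $E_{k'-1}$ at most the decrease of $\Psi$ over the run. Discard $k'$ and the later steps. Altogether we have discarded $O(\gamma\kappa+\gamma^{-4})$ steps.

*Counting the remaining steps.* For these steps put $z_k=1/(4\|d_k\|V_k)$. Then
$$\|x_k\|^2-\|x_{k+1}\|^2=\alpha_k\|d_k\|(U_k+V_k)\ge1/(2z_k).$$
By the choice of $k'$, the decrease of $\|x\|^2$ over a trimmed run is at most twice the decrease of $\Psi$ over the whole run. Hence
$$\sum 1/z_k\le8\kappa.\tag{12}$$

Let $\bar P_k=\min\{P_k,16\kappa\}$. We claim that
$$\log\frac{V_k^2\bar P_k}{V_{k-1}^2\bar P_{k-1}}\ge z_k-16\gamma^2\kappa\Delta_{k-1}.\tag{13}$$
By (11), $0<a_kV_{k-1}\le(1-z_k)V_k$. If $P_k\ge16\kappa$, then $z_k=\sigma_k\sqrt{P_k}/(4V_k)\ge\sigma_k$. So $V_k^2/V_{k-1}^2\ge1/(1-z_k)$ and $\bar P_k\ge\bar P_{k-1}$, which gives (13). If $P_k<16\kappa$, then (6) and (9) give
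$$a_k^2\bar P_k=\theta_{k-1}^2P_{k-1}\ge\bar P_{k-1}/(1+16\gamma^2\kappa\Delta_{k-1}),$$
and (13) follows again.

Summing (13) over the trimmed runs gives $\sum z_k=O(\gamma^2\kappa+\gamma^{-2}\log(2\kappa/\gamma))$. By (12) and the Cauchy-Schwarz inequality, the number of remaining steps is
$$O\Big(\gamma\kappa+\gamma^{-1}\sqrt{\kappa\log(2\kappa/\gamma)}\Big)=O\big(\gamma\kappa+\gamma^{-3}\log(2\kappa/\gamma)\big).$$
Since $\log(2\kappa/\gamma)\le\gamma^4\kappa+\log(2\gamma^{-5})$, the theorem follows. □

## 3 Worst-Case Examples

The first example covers values of $\gamma$ bounded away from zero. The second gives the dependence on $\gamma$ as $\gamma\to0$.

**Problem 1.** Let $A=\operatorname{diag}(1/\kappa,1)$ and $d_0=(\cos\psi,\sin\psi)^T$. Let $\varphi$ be the angle between $d_0$ and $Ad_0$. Since $g_1\perp d_0$ and $g_1^Ty_0>0$, rule (4) turns $d_0$ clockwise through the angle $\arctan(\max\{\gamma,\cos\varphi\}/\sin\varphi)$. We choose $\psi$ so that
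$$\sin\varphi\,\tan2\psi=\max\{\gamma,\cos\varphi\}.$$
The left side is smaller at $\psi=\gamma/4$. At $\psi=\pi/6$ it tends to $3/2$ as $\kappa\to\infty$. So a solution $\psi\in[\gamma/4,\pi/6]$ exists for $\kappa\ge C$.

By symmetry, the directions then alternate between $(\cos\psi,\pm\sin\psi)^T$. The first coordinate of $g_k/\|g_k\|$ has modulus at least $\sin\psi$, so
$$\frac{\Delta_k}{e_k}=\frac{(g_k^T\hat d_k)^2}{(\hat d_k^TA\hat d_k)(g_k^TA^{-1}g_k)}\le\frac1{\kappa\sin^4(\gamma/4)}.\tag{14}$$

**Problem 2.** We prescribe a run with a period of order $1/\gamma$. Once in each period, the residual has a short peak that activates the safeguard.

The parameters are an integer $\ell\ge2$ and numbers $R>1$, $r<1$ and $t=1-\eta$, where $\eta\in[\eta_0,2\eta_0]$. The absolute constant $\eta_0\le10^{-4}$ is fixed by inequality (29), which involves no other parameter. The symbols $o(1)$ and $\to$ refer to $\ell\to\infty$, $R\to\infty$, $r\uparrow1$, at independent speeds and uniformly in $\eta$. The parameters are called *admissible* if $\ell$, $R$ and $1/(1-r)$ exceed a sufficiently large absolute constant.

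Put $n=\ell(\ell+1)$, $m=2n-1$ and
$$c_p=\min\{p(p+1),\ n,\ (n-p)(n-p+1)\},\qquad 0\le p\le n.$$
Then $c_{n-p}=c_p$ and $\sum_{p=1}^{n-1}1/c_p\le3$. Define
$$w_{2p-1}=c_{p-1}+c_p\quad(1\le p\le n),$$
$$w_{2p}=200c_p,\qquad s_{2p-1}=s_{2p}=1/c_p\quad(1\le p<n).$$
Let $K=w_1+\dots+w_m$ and $\chi_k=1+9(w_1+\dots+w_k)/K$, so that $\chi_0=1$ and $\chi_m=10$. Set
$$B_k=\chi_{k-1}\chi_k/w_k\quad(1\le k\le m),\qquad R_k=\chi_k^2s_k\quad(1\le k<m),\qquad R_0=R.$$
These definitions give
$$M:=\sum_{k=1}^m\frac1{B_k}=\frac K{10}=(20.2+o(1))n^2,\qquad \sum_{k=1}^{m-1}R_k\le600.\tag{15}$$
They also give $B_1,R_1\to1/2$, $B_1/B_2\to200$, $B_m\to50$ and $\max_k\chi_k/\chi_{k-1}\to1$.

Define $h$, $\Theta$, $\tau$ and $B_0$ by
$$1-\frac1h=\frac{\eta R_1B_1}{RB_2},\quad \Theta=th,\quad \tau=r^2\Theta,\quad \frac1{B_0}=P_0=\frac{r^2\Theta^2M+(h-1)/B_1}{1-r^2\Theta^2}.\tag{16}$$
Thus $h\to1$, both $\Theta$ and $\tau$ equal $t+o(1)$, and $P_0/M=t^2/(1-t^2)+o(1)$. Extend the sequences by $B_{k+m}=\tau B_k$ for $k\ge1$ and $R_{k+m}=\tau R_k$ for $k\ge0$.

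Let $\theta_{im}=t$ and $\theta_{im+1}=h$ for $i\ge1$, and let $\theta_k=1$ otherwise. With $\omega_{-1}=0$, $\omega_0=1$ and $\omega_{k+1}=\omega_k/\theta_k$, prescribe
$$\alpha_k=R_k/B_k,\qquad \beta_k=B_{k+1}/B_k,\qquad G_k=\omega_kB_k.$$
This is consistent with $\theta_k=\beta_kG_k/G_{k+1}$. Finally, define $\gamma$ by
$$\gamma^{-2}=t^2(P_0+M)(G_m+G_{m+1})=(50.5+o(1))\frac{t^2M}{1-t^2}.\tag{17}$$

Replacing $A$ in (5) by a scalar $\zeta$ and taking $g_0=1$ defines polynomials $g_k(\zeta)$ and $d_k(\zeta)$ of degree $k$. With $j_k=\zeta d_k/B_k$ and $j_{-1}=0$, they satisfy
$$j_k=j_{k-1}-\zeta g_k/B_k,\qquad g_{k+1}=g_k+R_kj_k.\tag{18}$$

**Lemma 3.1.** *Let the parameters be admissible. Suppose that a positive measure $\nu$ with compact support in $(0,\infty)$ satisfies*
$$\int g_k^2\,d\nu=G_k,\qquad \int g_{k+1}d_k\,d\nu=0\qquad(k\ge0).\tag{19}$$
*Then $g_k,d_k\in L^2(\nu)$ are the residuals and directions of Algorithm 2.1 when $A$ is multiplication by the variable.*

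*Proof.* Lemma 2.1 applies, so we only need to check (8). The coefficient in (7) is $R_kG_k/(R_{k-1}G_{k+1})$. At $k=im+1$ with $i\ge1$, it equals $hR_1B_1/(RB_2)$. By (16) and induction, $h_k=h$ at these indices and $h_k=1$ at all others.

We have $P_m=P_0+M$, and the choice of $P_0$ makes $r^2P_{m+2}=P_2$. Hence $G_{k+m}=r^2G_k$ and $P_{k+m}=r^{-2}P_k$ for $k\ge2$. It therefore suffices to check $0\le k\le m+1$.

At $k=m$, (17) gives $\gamma\sqrt{P_m}\|y_m\|=1/t$, as required. For $k<m$, we have $P_k\le P_m$ and $\|y_k\|^2=B_k+B_{k+1}\le50.25$, because $B_k\le50$ for odd $k$ and $B_k\le1/4$ for even $k$. At $k=m+1$, we have $P_k\le2P_m$ and $\|y_k\|^2\le2(G_k+G_{k+1})\le2$. Since $\gamma^{-2}\ge50.4P_m$, the maximum in (8) equals $1$ at all these steps. □

We now construct $\nu$. For $k\ge1$, (18) is a three-term recurrence with coefficients of period $m$. The map $(g_0,g_1)\mapsto(g_m,g_{m+1})$ on its solutions has determinant $\tau$. Its trace $T(\zeta)$ is a real polynomial of degree $m$.

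The substitution $g_k=\sqrt{B_k}\,\psi_k$ gives a periodic Jacobi recurrence with discriminant $T/\sqrt\tau$. We use two standard facts about such recurrences [13, Chapter 7]. The set $\mathcal E=T^{-1}([-2\sqrt\tau,2\sqrt\tau])\subset\mathbb C$ is real, and $T'\ne0$ wherever $-2\sqrt\tau<T<2\sqrt\tau$.

For $\zeta\notin\mathcal E$, let $\rho(\zeta)$ be the root of $\rho+\tau/\rho=T$ with $|\rho|<\sqrt\tau$. Let $(\tilde g,\tilde j)$ be a nonzero solution of (18) with
$$\tilde g_{k+m}=\rho\tilde g_k,\qquad \tilde j_{k+m}=(\rho/\tau)\tilde j_k\qquad(k\ge0).$$
The equation at $k=0$ defines $\tilde j_{-1}$. For large $|\zeta|$, set
$$S(\zeta)=\tilde j_{-1}^{\,-2}\sum_{l\ge-1}(\omega_{l+1}-\omega_l)\,\tilde g_{l+1}\tilde j_l.\tag{20}$$
The series converges geometrically on large circles, because $\rho(\zeta)$ tends to $0$ at infinity. Write $[F]$ for the coefficient of $1/\zeta$ in the expansion of $F$ at infinity.

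**Lemma 3.2.** *We have $[Sg_k^2]=G_k$ and $[Sg_{k+1}d_k]=0$ for all $k\ge0$.*

*Proof.* With $j_{-1}=0$, (18) is the eigenvalue equation of a bounded tridiagonal operator $J$ on the space of sequences that are square summable with weights $1/B_k$. The sequence $\tilde g$ lies in this space, and $(\zeta-J)\tilde g=(B_0\tilde j_{-1},0,0,\dots)$.

For large $|\zeta|$ we may therefore normalize $\tilde j_{-1}=1$. The Neumann series gives $\tilde g_k,\tilde j_k=O(\zeta^{-k-1})$; in this proof the constants may depend on the parameters and indices. The Wronskian $g_{k+1}\tilde j_k-j_k\tilde g_{k+1}$ is identically $1$. Together with (18), this gives
$$j_k\tilde g_{k+1}=O(\zeta^{-1}),\quad g_{k+1}\tilde j_k=1+O(\zeta^{-1}),\quad g_k\tilde g_k=B_k\zeta^{-1}+O(\zeta^{-2}).\tag{21}$$

Let $S_l=\tilde g_{l+1}\tilde j_l=O(\zeta^{-2l-3})$. If $l\ge k$, comparing degrees gives $[S_lg_k^2]=[S_lg_{k+1}d_k]=0$.

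Now let $l<k$. The solution $(\tilde g,\tilde j)-\tilde g_0\,(g,j)$ has initial data $0$ and $1$, so it consists of polynomials. Hence each of the four factors on the left below is a polynomial. By (21),
$$(\tilde g_{l+1}g_k-g_{l+1}\tilde g_k)(\tilde j_lg_k-j_l\tilde g_k)=S_lg_k^2-B_k\zeta^{-1}+O(\zeta^{-2}),$$
$$(\tilde g_{l+1}g_{k+1}-g_{l+1}\tilde g_{k+1})(\tilde j_lj_k-j_l\tilde j_k)=S_lg_{k+1}j_k+O(\zeta^{-1}).$$
The first line gives $[S_lg_k^2]=B_k$. The last factor in the second line is divisible by $\zeta$, because $j_k$ and $j_l$ are. Dividing that line by $\zeta$ gives $[S_lg_{k+1}d_k]=0$. Summing over $l$ proves the lemma. □

It remains to show that $S$ is the Cauchy transform of a positive measure. This rests on the next estimate, whose constant does not depend on $\ell$. Put
$$\lambda_*=1/(2400M),\qquad \xi=2(1-\lambda)(1-100\lambda)-1.$$

**Lemma 3.3.** *Let $0<\lambda<3$. Consider all real solutions $(g_1,\dots,g_m;\,j_0,\dots,j_m)$ of (18) at $\zeta=\lambda$.*

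*(i) If $\lambda\le\lambda_*$, then $|g_k-g_1|\le C(|j_0|+|j_m|)$ for $1\le k\le m$.*

*(ii) If $\lambda>\lambda_*$, there is $\delta\in\{\pm1/10\}$ such that every solution satisfies $|g_1-\delta g_m|\le C(|j_0|+|j_m|)$. If $|\xi|\ge2$, both values of $\delta$ work.*

*Proof.* (i) Let $I=\max_k|j_k|$. By (15), $|g_k-g_1|\le600I$. Therefore
$$\Big|j_k-j_0+\lambda g_1\sum_{i=1}^k1/B_i\Big|\le I/4.$$
Taking $k=m$ gives $\lambda M|g_1|\le|j_0|+|j_m|+I/4$. It follows that $I\le2|j_0|+|j_m|+I/2$, which proves (i).

(ii) Let $(g^\circ,j^\circ)$ solve (18) with $w_k,s_k$ in place of $1/B_k,R_k$. Direct substitution shows that
$$j_k=\frac{j_k^\circ}{\chi_k},\qquad g_k=\chi_kg_k^\circ+\frac{9j_k^\circ}{K\lambda}=\chi_{k-1}g_k^\circ+\frac{9j^\circ_{k-1}}{K\lambda}$$
is a bijection between the two solution spaces. This is a double commutation at the eigenvalue $0$; see [6]. Since $K\lambda\ge1/240$, it suffices to bound $|g_1^\circ\pm g_m^\circ|$ by $C(|j_0^\circ|+|j_m^\circ|)$ for a suitable sign.

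Put $u_p=g^\circ_{2p-1}$. The equations at even indices read $u_p+u_{p+1}=2(1-100\lambda)g^\circ_{2p}$. The other equations then give
$$c_pu_{p+1}+c_{p-1}u_{p-1}=\xi(c_{p-1}+c_p)u_p\qquad(1<p<n),\tag{22}$$
$$u_2-\xi u_1=(1-100\lambda)j_0^\circ,\qquad u_{n-1}-\xi u_n=-(1-100\lambda)j_m^\circ.$$
The sequences $u_p\pm u_{n+1-p}$ also solve (22). So it suffices to prove
$$|u_1|\le9|u_2-\xi u_1|\tag{23}$$
for all symmetric solutions or for all antisymmetric solutions, and for both classes when $|\xi|\ge2$. The change $(u_p,\xi)\mapsto((-1)^pu_p,-\xi)$ permutes these classes, so we may assume $\xi\ge0$.

If $\xi\ge2$, then (22) forces $\max|u_p|$ to occur at the ends. Thus $|u_2|\le|u_1|$ in both classes, and (23) holds.

If $\xi\ge1-1/(4n^2)$, take $u$ antisymmetric. Summation by parts gives
$$\sum c_p(u_{p+1}-u_p)^2-(1-\xi)\sum(c_{p-1}+c_p)u_p^2=-4u_1(u_2-\xi u_1).$$
The first sum is at least $\max u_p^2$, by antisymmetry and $\sum1/c_p\le3$. The subtracted term is at most $\frac12\max u_p^2$. This proves (23).

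In the remaining case, $\xi=\cos\varphi$ with $1/(2n)\le\varphi\le\pi/2$. Take the complex solution equal to $e^{i\varphi(p-(n+1)/2)}$ for $\ell\le p\le n+1-\ell$. Its real and imaginary parts span the symmetric and antisymmetric classes.

For $2\le p\le\ell$, the numbers $\phi_p=pu_p$ satisfy $\phi_{p+1}+\phi_{p-1}=2\xi\phi_p$. Use the same relation at $p=1$ to define $\phi_0=-2(u_2-\xi u_1)$. Solving the recurrence gives
$$|\phi_p|=\Big|\ell-\sum_{s=1}^{\ell-p}e^{2is\varphi}\Big|\qquad(0\le p\le\ell).$$
Hence $|u_1|\le|\phi_0|+1$ and $|\phi_0|=|\sum_{s=1}^\ell(1-e^{2is\varphi})|$.

If $2\ell\varphi\le\pi/2$, the imaginary part of this sum has modulus at least $2n\varphi/\pi\ge1/\pi$. Otherwise some $2s\varphi$ lies in $[\pi/2,\pi]$, and the real part is at least $1$. Thus $|u_1|\le(1+\pi)|\phi_0|$. So (23) holds for the complex solution, and hence for its real part or its imaginary part. □

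**Lemma 3.4.** *For admissible parameters, $S(\zeta)=\int(\zeta-\lambda)^{-1}d\nu(\lambda)$ for a positive measure $\nu$ supported in $[c(1-r)/(MR),\,3]$.*

*Proof.* Values on $\mathcal E$ are taken as limits from the upper half-plane. Let
$$\mathcal F=\{\lambda\in\mathbb R:\ |\rho|\ge r\Theta\}=\{\lambda\in\mathbb R:\ |T|\le r+r\Theta\}.$$
The interior of $\mathcal F$ contains $\mathcal E$. Summing the geometric series in (20) continues $S$ to $\mathbb C\setminus\mathcal E$. Poles can occur only where $\tilde j_{-1}=0$ or $\rho=\pm r\Theta$.

Where $\zeta\tilde g_0\ne0$, normalize $\tilde g_0=1$ and put
$$v=\tilde g_1,\quad b=\frac1{\zeta P_0R},\quad D=1-b(1-v),\quad W=v-v^2+\frac{B_1}{B_2}\tilde g_2(\tilde g_2-v).$$
Then $\tilde j_0=(v-1)/R$ and $\tilde j_{-1}=D/(bR)$. Using (16), we obtain
$$S=bR+b^2RH,\qquad H=\frac{1-v}D-\frac{\eta h\rho^2W}{(r^2\Theta^2-\rho^2)D^2}.\tag{24}$$

*Step 1: points outside $(0,3)$.* For nonreal $\zeta$, summing (18) gives
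$$\operatorname{Im}(\overline{\tilde g_0}\,\tilde j_{-1})=\operatorname{Im}\zeta\sum_{k\ge0}\frac{|\tilde g_k|^2}{B_k},\qquad \operatorname{Im}(\overline{\tilde g_0}\,\tilde j_0)=\operatorname{Im}\zeta\sum_{k\ge1}\frac{|\tilde g_k|^2}{B_k}.$$
So $\tilde j_{-1}\ne0$, and $\operatorname{Im}v>0$ in the upper half-plane.

For all $k\ge0$ we have $B_k(1/R_k+1/R_{k-1})\le3/2$, where $1/R_{-1}=0$. If $\lambda\le0$ or $\lambda\ge3$, induction in (18) therefore gives $|g_{k+1}(\lambda)|\ge|g_k(\lambda)|\ge1$. Thus $g$ is not proportional to $\tilde g$, so $\tilde j_{-1}\ne0$. The other multiplier $\tau/\rho$ must also have modulus at least $1$, so $|\rho|\le\tau<r\Theta$. Hence $\mathcal F\subset(0,3)$.

*Step 2: estimates on $(0,3)$.* Put $\delta=1$ for $\lambda\le\lambda_*$, and take $\delta$ from Lemma 3.3(ii) otherwise. By that lemma, every solution with multiplier $\rho$ satisfies
$$|\tilde g_1-\delta\rho\tilde g_0|\le C|\tilde g_1-\tilde g_0|/R.$$
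So every nonzero such solution has $\tilde g_0\ne0$. The eigenspace is therefore one-dimensional, and $v$ is continuous up to the interval $(0,3)$. Applying Lemma 3.3 also to $\operatorname{Im}\tilde g$, we get
$$v=\delta\rho+O(1/R),\qquad \operatorname{Im}v=(\delta+O(1/R))\operatorname{Im}\rho.\tag{25}$$

Since $\tilde g_2=(1-\lambda R_1/B_1)v+R_1(v-1)/R$, it follows that
$$W=\delta\rho(1-q\delta\rho)+o(1),\qquad q=1+200\lambda(1-\lambda)=2(1-\lambda)-\xi.\tag{26}$$

Suppose $\lambda>\lambda_*$. Then $b=O(1/R)$, so $D\ne0$. If $|\xi|\ge2$, then (25) holds with both signs of $\delta$, which forces $\rho=O(1/R)$. On $\mathcal F$ we therefore have $|\xi|<2$, $\lambda<2$ and $|q\delta|\le0.4$.

Suppose $\lambda\le\lambda_*$. Then $q\to1$. Summing the first equation of (18) over one period and using Lemma 3.3(i) gives
$$\lambda MR\,(v+O(1/R))=(1-v)(\rho-\tau)/\tau.\tag{27}$$
Put $\rho_0=1-(1-t^2)/t$, which lies in $(0,t)$. If $D=0$, then $1-v=\lambda P_0R$, and (27) gives $\rho\rho_0=t+o(1)$. This is impossible for $|\rho|\le1$, so again $D\ne0$.

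On $\mathcal F\cap(0,\lambda_*]$, (27) becomes
$$\lambda MR\tau=(1+\tau-T)(1+o(1)).\tag{28}$$
There $1+\tau-T\ge(1-r)(1-r\Theta)$. Consequently $\mathcal F\subset[c(1-r)/(MR),3]$.

*Step 3: the poles have positive residues.* Off $\mathcal E$, we have $\operatorname{Im}T=(1-\tau/|\rho|^2)\operatorname{Im}\rho$. So at real points with $|T|<2\sqrt\tau$, the signs of $\operatorname{Im}\rho$ and $T'$ are opposite. By (25) and $\operatorname{Im}v\ge0$, at these points
$$\delta\operatorname{Im}\rho>0,\qquad \delta T'<0.$$

On $\mathcal F$, the sign of $\delta$ is that of the continuous nonvanishing function $\operatorname{Re}(v/\rho)$. It is therefore constant on each component. The $m$ zeros of $T$ are real and simple, and $T'$ alternates in sign at them. So consecutive zeros lie in different components of $\mathcal F$.

It follows that every critical value of $T$ exceeds $r+r\Theta$ in modulus. Hence all roots of $T=\pm(r+r\Theta)$ are real and simple, and $\delta T'<0$ throughout $\mathcal F$. These roots are the points where $\rho=\pm r\Theta$.

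At each of them, $T'=(1-\tau/\rho^2)\rho'$ gives $\delta\rho'>0$. By (24), the residue of $S$ is
$$b^2R\,\frac{\eta h\,\rho W}{2D^2\rho'}.$$
It is positive by (26), since $1-q\delta\rho\ge\eta_0/2$ in both ranges of $\lambda$.

*Step 4: the density is positive.* We show that $-\operatorname{Im}H/(\delta\operatorname{Im}\rho)>0$ at real points with $|T|<2\sqrt\tau$.

By (25), $v=v'+v''\rho$ with real coefficients $v'=o(1)$ and $v''=\delta+o(1)$. The numbers $\tilde g_2$ and $D$ also have this form, with real coefficients. Since $|\rho|^2=\tau$, the quotient $\operatorname{Im}H/\operatorname{Im}\rho$ is a rational function of $\operatorname{Re}\rho$ and finitely many bounded real coefficients. Its denominator is $|D|^4|r^2\Theta^2-\rho^2|^2$.

By compactness, it suffices to prove strict positivity in the limit, on the whole circle $|\rho|^2=t$. At real $\rho$ the quotient is defined by continuity. The denominator is nonzero in both of the following limits.

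For $\lambda>\lambda_*$, the limit has $D=1$. With $p=q\delta\in[-0.4,0.4]$,
$$\frac{1-H}\delta=\rho+\frac{\eta\rho^3(1-p\rho)}{t^2-\rho^2}=\rho+\eta(p\rho^2-\rho+pt^2)+\frac{\eta t^2}2\Big(\frac{1-pt}{t-\rho}+\frac{1+pt}{-t-\rho}\Big).$$
The imaginary part, divided by $\operatorname{Im}\rho$, is at least $1-2\eta>0$.

For $\lambda\le\lambda_*$, (28) gives the limit $b=(1-\rho_0)/|1-\rho|^2$. Hence $D=(\rho_0-\bar\rho)/(1-\bar\rho)$. Using $t=\rho\bar\rho$, we find
$$H=|1-\rho|^2\Big(\frac1{\rho_0-\bar\rho}+\frac{\eta\rho}{(1+\bar\rho)(\rho_0-\bar\rho)^2}\Big).$$
Write $x=\operatorname{Re}\rho$. The required inequality is
$$\eta X<|\rho-\rho_0|^2|1+\rho|^2,\tag{29}$$
where
$$X=\frac{\operatorname{Im}\big(\rho(1+\rho)(\rho-\rho_0)^2\big)}{\operatorname{Im}\rho}=(1+2x)\operatorname{Re}\big((\rho-\rho_0)^2\big)+2(x-\rho_0)\operatorname{Re}(\rho+\rho^2).$$
We have $|\rho-\rho_0|\ge\sqrt t-\rho_0\ge3\eta/2$ and
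$$\frac{\eta X}{|\rho-\rho_0|^2}\le3\eta+\frac{4\eta}{|\rho-\rho_0|}.$$
If $x\ge1/2$, the right side is at most $3\eta+8/3<3-\eta\le|1+\rho|^2$. If $x<1/2$, it is at most $13\eta$, so (29) holds unless $|1+\rho|^2\le13\eta$. In that last case, $X$ tends to $-4$ as $\eta$ tends to $0$. So (29) holds for all $\eta\le2\eta_0$ once $\eta_0$ is small enough.

*Step 5: the measure.* The function $S$ vanishes at infinity and satisfies $S(\bar\zeta)=\overline{S(\zeta)}$. Off $\mathcal E$, it has only simple poles, which lie in $\mathcal F$ and have positive residues. It extends continuously to each side of $\mathcal E$, and $\operatorname{Im}S(\lambda+i0)\le0$ by (24) and Step 4.

Cauchy's formula now gives the stated representation. The measure $\nu$ has density $-\operatorname{Im}S(\lambda+i0)/\pi$ on $\mathcal E$, and its atoms are the residues. □

**Theorem 3.5.** *For $0<\gamma\le1$, $\kappa\ge C\gamma^{-2}$ and $0<\epsilon\le1/2$,*
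$$N(\gamma,\kappa,\epsilon)\ge c\,\gamma\kappa\log(1/\epsilon).$$
*Consequently, $N(\gamma,\kappa,\epsilon)$ has exact order $\gamma\kappa\log(1/\epsilon)$ when $\kappa\ge C\gamma^{-5}$.*

*Proof.* Fix an admissible absolute constant $R$. For fixed admissible $\ell$ and $r$, the value (17) is continuous in $\eta$. It varies by a factor close to $2$ on $[\eta_0,2\eta_0]$, so by (15) the ranges for consecutive $\ell$ overlap.

Hence there is an absolute $\gamma_0>0$ such that, for each admissible $r$, every $\gamma\le\gamma_0$ arises from some $\ell$ and $\eta$. For these parameters, $m\ge c/\gamma$ and $M\le C\gamma^{-2}$. For $\gamma_0<\gamma\le1$, the theorem follows from (14).

Let $\gamma\le\gamma_0$. By Lemmas 3.2 and 3.4, the measure $\nu$ satisfies (19). The ratio of the endpoints of its support is at most $C_1\gamma^{-2}/(1-r)$, with $C_1$ absolute. Choose
$$1-r=\frac{C_1}{\gamma^2\kappa},$$
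which is admissible when $\kappa\ge C\gamma^{-2}$. Lemma 3.1 then gives a run of Algorithm 2.1 in $L^2(\nu)$ with condition number at most $\kappa$.

In this run, $\Delta_k=\omega_kR_k$ and $e_k$ tends to $0$. For $k\ge2$ we have $\Delta_{k+m}=r^2\Delta_k$, so $e_{2+im}=r^{2i}e_2$. Moreover,
$$e_0-e_2=R+R_1\le2R,\qquad e_2\ge\sum_{i\ge1}\Delta_{im}=\frac{\tau R}{1-r^2}.$$
Thus $e_2\ge0.9e_0$. For $i=\lfloor\log(1/\epsilon)/(4(1-r))\rfloor$ and $k_*=2+im$, we obtain
$$e_{k_*}\ge0.9r^{2i}e_0>\epsilon e_0,\qquad k_*\ge c\,\gamma\kappa\log(1/\epsilon).$$

It remains to pass to finite dimension. By Carathéodory's theorem, there are finitely many points $\lambda_p\in\operatorname{supp}\nu$ and weights $\nu_p>0$ that reproduce the integrals of $\lambda^{-1},1,\lambda,\dots,\lambda^{2k_*+2}$. Take $A=\operatorname{diag}(\lambda_p)$, and choose $x_0$ so that $g(x_0)=(\sqrt{\nu_p})_p$. All inner products used in the first $k_*$ steps are unchanged, and so are $e_0,\dots,e_{k_*}$. This proves the lower bound. Theorem 2.4 gives the last assertion. □

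## 4 Conclusion

With exact line search on symmetric positive definite equations, the modified LS method has worst-case complexity of order $\gamma\kappa\log(1/\epsilon)$ when $0<\gamma\le1$ and $\kappa\ge C\gamma^{-5}$. In this range, its gain over steepest descent has order $1/\gamma$, the same order as the bound on $\|d_k\|/\|g_k\|$ in [9]. The result applies to every direction formula that reduces to (4) under exact line search.

The bounds in (3) do not match throughout the range $C\gamma^{-2}\le\kappa<\gamma^{-5}$, and their constants have not been optimized. The examples assume exact arithmetic, and the dimension in Problem 2 may grow with the number of steps. We make no claim about the projection algorithm of [9] with its inexact line search.
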